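# Data-enabled moving horizon estimation from few state measurements: sharp Lie bracket bounds with application to a bioreactor cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many offline state measurements nonlinear data-enabled moving horizon estimation needs when only inputs and outputs are recorded densely. We consider unknown, smooth, invertible discrete-time systems on a compact operating set that are exponentially detectable and are observable under one known input sequence. The estimated quantity is a Lipschitz function of the state whose one-step response to the input has $s$ bounded derivatives. On a compact interior region where the Lie brackets of the input vector fields have constant ranks, a worst-case error $\epsilon$ requires of order $\epsilon^{-d_s}$ measurements, where $d_s$ is an average of the bracket coranks. A convex scheme attains this order, given suitably placed measurements and a sufficiently rich and accurate input-output record. If the response belongs to a known analytic family with finitely many parameters and the brackets have full rank, a fixed finite number of measurements suffices at every accuracy. We prove a corresponding identifiability result for continuous-time mass balances with unknown kinetics, sensors and flow coefficients. The rank condition holds for tank cascades whose feed flow and feed loads can be varied independently.

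## 1. Introduction

Process monitoring and control depend on physical quantities, such as the concentrations in a reactor, that often have no online sensor. Moving horizon estimation (MHE) infers them from recent inputs and outputs. Its stability is well understood when a model is available (Schiller et al., 2023).

Data-enabled estimators replace the model by recorded trajectories. Linear designs were given by Turan and Ferrari-Trecate (2022) and Wolff et al. (2024). Li and Yin (2026) extended the approach to nonlinear systems through a learned parameter-varying Koopman surrogate. All three require the full state at every instant of the offline record. The wastewater study of Li and Yin uses 53,760 simulated state samples, 15 minutes apart, although the authors note that laboratory analyses are slow and costly. Woelk et al. (2026) likewise name the need for state data as a limitation of their neural observer.

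For linear systems this requirement can be relaxed. Duan et al. (2026) use states sampled at a low rate, and Li et al. (2026) calibrate an $n$-state estimator from as few as $n$ isolated samples. For nonlinear systems, the input-output behavior fixes the state only up to a nonlinear change of coordinates (Sussmann, 1977). Calibration then amounts to recovering a function of $n$ variables, which takes of order $\epsilon^{-n}$ samples in the Lipschitz case.

Representation learning reduces this ambiguity under specific structures. Examples are known transition mechanisms (Ahuja et al., 2022), canonical forms (Zhang and Xie, 2024), and linearly acting inputs that are at least as numerous as the latent variables (Saengkyongam et al., 2024). To our knowledge, the number of state measurements needed for a given nonlinear system has not been characterized.

We show that this number is governed by the Lie brackets of the vector fields along which the input displaces the next state. Let $\kappa_j$ be the corank of the brackets of length at most $j$, with $\kappa_0=n$, and let $\kappa=\lim_j\kappa_j$. The following results hold for smooth, invertible, exponentially detectable systems that are observable under one known input sequence. They concern compact interior regions on which these coranks are constant, and the upper bounds assume a rich and accurate input-output record.

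- If the estimated quantity is Lipschitz in the state and its response to the input has $s$ bounded derivatives, the optimal number of suitably placed measurements for error $\epsilon$ has order $\epsilon^{-d_s}$, where $d_s=(\kappa_0+\dots+\kappa_{s-1})/s$ (Theorems 1 and 2).
- If the response lies in a known analytic family with finitely many parameters, $O(\epsilon^{-\kappa})$ measurements suffice. For $\kappa=0$ the number is independent of the accuracy, although the dependence on the state is not parameterized (Theorem 3).

No Koopman surrogate is assumed. The proofs use the view of the state as the information shared by past and future (Moonen et al., 1989), the geometry of balls defined by vector fields (Nagel et al., 1985), and oscillation estimates from sampling theory (Führ and Gröchenig, 2007). The closest precedent for the case $\kappa=0$ is due to Antonelli and Le Donne (2022). They showed that functions on a connected Lie group that are polynomials of bounded degree along generating invariant fields form a finite-dimensional space.

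As an application, we consider tank cascades of the kind used in membrane-based wastewater treatment. We verify the rank condition for independently variable feeds and prove a continuous-time identifiability result (Theorem 4).

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm of a vector or the supremum norm of a function, $\mathbf e_i$ for the unit vectors, and $z_{[a,b]}$ for the stacked samples $z_a,\dots,z_b$. A tilde marks noisy data, and the superscript $o$ marks offline data. For vector fields, $[X,Y]=DY\,X-DX\,Y$, and $\exp(Y)$ is the time-one flow.

The letter $C$ denotes positive constants that may change from line to line. They may depend on the system, the prior class and the region $\mathcal K$ introduced below. They do not depend on the data or on $T,N,\tau,\nu,\epsilon,B$.

### 2.2 System description

Consider
$$
x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),\qquad z_k=\theta(x_k), \tag{1}
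$$
with $x_k\in\mathcal X\subset\mathbb R^n$ and $u_k\in\mathcal U=[-1,1]^{n_u}$. The scalar *target* $z_k$ is to be estimated. It may be a state component or a contaminant concentration. The full state is estimated by treating each component separately. The maps $f$, $h$ and $\theta$ are unknown. We write $w_k=(u_k,y_k)$ and $f_u=f(\cdot,u)$.

**Assumption 1.** The set $\mathcal X$ is nonempty, compact and the closure of its interior, and $f(\mathcal X\times\mathcal U)=\mathcal X$. The map $h$ is Lipschitz. The map $f$ is $C^\infty$ near $\mathcal X\times\mathcal U$, and each $f_u$ is a diffeomorphism from a neighborhood of $\mathcal X$ onto its image.

**Assumption 2.** There are $c_0>0$ and $\rho\in(0,1)$ such that:

(i) Any two trajectories satisfy, for all $N\ge1$,
$$\|x_N-x_N'\|\le c_0\big(\rho^N+\|w_{[0,N-1]}-w'_{[0,N-1]}\|\big).$$

(ii) For a known sequence $u^*\in\mathcal U^M$, the outputs $H(x)=y_{[0,M-1]}$ generated from $x$ under $u^*$ satisfy $\|x-x'\|\le c_0\|H(x)-H(x')\|$ on $\mathcal X$.

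By Assumption 1, every trajectory can be prolonged forward and backward in $\mathcal X$. Assumption 2(i) is exponential detectability on a compact set. Assumption 2(ii) requires observability under only one input sequence.

**Assumption 3.** The target $\theta$ is $L$-Lipschitz on $\mathcal X$. For every $x\in\mathcal X$, its *response* $u\mapsto\theta(f(x,u))$ belongs to a known class $\mathcal V$ of one of two types:

- **(S)** $\mathcal V$ consists of the functions on $\mathcal U$ whose partial derivatives of orders $0,\dots,s$ are bounded by $L$. Here $s\ge1$ is an integer, and derivatives of order $s$ are understood weakly.
- **(P)** $\mathcal V=\{F(p,\cdot):p\in\mathcal P\}$, where $\mathcal P$ is a compact box of finite dimension and $F$ is real-analytic near $\mathcal P\times\mathcal U$.

Both classes are uniformly Lipschitz and compact in the supremum norm. In (P), the dependence of $p$ on $x$ is unknown. This case covers state components that are polynomial in $u$ of known degree. It therefore covers the surrogate of Li and Yin (2026) when the scheduling map is polynomial in $u$.

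Smoothness is required of only one realization of the input-output behavior. The physical coordinates may be merely Lipschitz functions of its state.

### 2.3 Input vector fields

Let $\Omega=f(\operatorname{int}\mathcal X\times\operatorname{int}\mathcal U)$, an open subset of $\mathcal X$. Following Jakubczyk and Sontag (1990), for $u\in\operatorname{int}\mathcal U$ define
$$
X_{u,i}(\xi)=\frac{\partial f}{\partial u_i}\big(f_u^{-1}(\xi),u\big),\qquad \xi\in f_u(\operatorname{int}\mathcal X). \tag{2}
$$
These fields are the brackets of length one. Let $\mathcal L^j(\xi)$ be the span at $\xi$ of all brackets of length at most $j$ of the fields defined there, with $\mathcal L^0=\{0\}$. Set
$$
\kappa_j=n-\dim\mathcal L^j,\qquad \kappa=\lim_{j\to\infty}\kappa_j,\qquad d_s=\frac1s\sum_{j=0}^{s-1}\kappa_j. \tag{3}
$$
Each $\kappa_j$ is upper semicontinuous and integer-valued, so it is locally constant on an open dense subset of $\Omega$. Note that $d_1=n$ and $d_s\to\kappa$.

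A *move* of length $|b|$ joins $f(x,u)$ to $f(x,u+b\mathbf e_i)$, where $x\in\operatorname{int}\mathcal X$ and both inputs lie in $\operatorname{int}\mathcal U$. Its *arc* is the curve traced by the intermediate inputs. A move thus compares two possible successors of the same state.

**Example 1.** Let $n=3$, $n_u=1$, $y=x_3$, and
$$
f(x,u)=\Big(\frac{x_3}{2}+u,\ \ \frac{x_1}{2}+\frac{u^2}{2},\ \ \frac{x_2}{2}+\frac{x_3u^2}{4}+\frac{u^3}{3}\Big). \tag{4}
$$
Each $f_u$ is an invertible contraction with constant $3/4$. Hence there is a unique nonempty compact set with $\mathcal X=f(\mathcal X\times\mathcal U)$, and Assumption 2(i) holds. The linearization at the origin is controllable, so the origin is interior to $\mathcal X$. Its forward images are interior and dense, which gives Assumption 1. Three zero inputs give Assumption 2(ii).

Here $X_u(\xi)=(1,u,u\xi_1)$ and $[X_u,X_{u'}]=(u'-u)\mathbf e_3$. Thus $\kappa_1=1$, $\kappa_2=0$, and $d_s=4/s$ for $s\ge2$. The linearization of (4) instead has $\kappa=2$ and $d_s=2+1/s$. Controllability alone therefore does not make these exponents small.

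### 2.4 Problem formulation

Offline, we record $u^o_{[0,T]}$ and $\tilde y^o_{[0,T]}$. The target is measured only at the times in a set $\mathcal S$, which need not be consecutive. We call each such measurement $\tilde z^o_k$ an *assay*, and $x_k^o$ an *assayed state*. Offline output and assay errors are bounded by $\bar e$.

Given a compact set $\mathcal K\subset\Omega$, we ask how many assays are needed to estimate $z_k$ online, from inputs and outputs, to a prescribed accuracy whenever $x_k\in\mathcal K$.

## 3. Trajectory-based reconstruction of the target

Fix a horizon $N\ge1$ and a tolerance $\nu\ge\rho^N+\bar e$. Let $\mathcal I=\{N+1,\dots,T-M+1\}$ and assume $\mathcal S\subset\mathcal I$. The following condition takes the place of persistency of excitation.

**Definition 1.** The record is *$\tau$-rich* if, for every trajectory on $[-N-1,M-1]$ with $u_{[0,M-1]}=u^*$, there is $k\in\mathcal I$ such that
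$$\|w^o_{[k-N-1,k+M-1]}-w_{[-N-1,M-1]}\|\le\tau .$$

For uniformly contracting systems such as (4), independent uniform inputs almost surely make a sufficiently long record $\tau$-rich, because every finite input sequence recurs approximately.

For $k\in\mathcal I$, define the windows $w_k^-=w^o_{[k-N-1,k-2]}$, $u_k^+=u^o_{[k,k+M-1]}$ and $y_k^+=y^o_{[k,k+M-1]}$. Set
$$
D^-_{kl}=\|\tilde w_k^--\tilde w_l^-\|,\qquad
D^+_{kl}=\|\tilde y_k^+-\tilde y_l^+\|+\|u_k^+-u^*\|+\|u_l^+-u^*\|.
$$
We reconstruct the target along the record by solving
$$
\begin{aligned}
\min_{c\ge0,\ v_k\in\mathcal V}\quad & c\\
\text{s.t.}\quad & \hat z_k^o=v_k(u^o_{k-1}), && k\in\mathcal I,\\
& \|v_k-v_l\|\le c\,(D^-_{kl}+\nu), && k,l\in\mathcal I,\\
& |\hat z^o_k-\hat z^o_l|\le c\,(D^+_{kl}+\nu), && k,l\in\mathcal I,\\
& |\hat z^o_k-\tilde z^o_k|\le c\,\nu, && k\in\mathcal S.
\end{aligned}\tag{5}
$$
The constraints say that similar pasts give similar responses and similar futures give similar target values. A minimizer exists by compactness. In case (S), problem (5) is convex, with functions as variables. In case (P), it is finite-dimensional, and it is convex if $F$ is linear in $p$. For $F(p,u)=p_0+\sum_ip_iu_i$ it is a linear program.

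The next result shows that the reconstruction error is essentially a function of the state, and that this function is regular along every move.

**Proposition 1.** Let Assumptions 1–3 hold and let the record be $\tau$-rich. For every solution of (5), there is a $C$-Lipschitz function $\chi:\mathcal X\to\mathbb R$ such that, with $\delta=C(\tau+\nu)$:

(i) $|\hat z_k^o-\theta(x_k^o)-\chi(x_k^o)|\le\delta$ for all $k\in\mathcal I$.

(ii) $|\chi|\le\delta$ at every assayed state.

(iii) For every $x\in\mathcal X$, there is $\omega\in\mathcal V-\mathcal V$ with $|\chi(f(x,u))-\omega(u)|\le\delta$ for all $u\in\mathcal U$.

**Proof.** Lipschitz continuity gives $\|H(x_k^o)-y_k^+\|\le C\|u_k^+-u^*\|$. With Assumptions 2 and 3, this shows that the true responses $v_k=\theta(f(x^o_{k-1},\cdot))$ are feasible for a constant $c=c_1$ independent of the record. Every solution therefore satisfies the constraints with $c=c_1$. Define the $C$-Lipschitz function
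$$
\hat\theta(\xi)=\min_{l\in\mathcal I}\big\{\hat z_l^o+c_1\|H(\xi)-\tilde y_l^+\|+c_1\|u_l^+-u^*\|\big\}.
$$
If $\|y_j^+-H(\xi)\|\le\tau$ and $\|u_j^+-u^*\|\le\tau$, then
$$
|\hat\theta(\xi)-\hat z_j^o|\le2c_1(\tau+\nu). \tag{6}
$$
The upper bound follows by taking $l=j$. The lower bound follows from $\hat z_j^o\le\hat z_l^o+c_1(D^+_{jl}+\nu)$ and the triangle inequality.

Fix $x\in\mathcal X$. By Assumption 1, some $N$-step trajectory ends at $x$. Let $w^-$ be its input-output window, and let $k\in\mathcal I$ be any index with $\|w_k^--w^-\|\le\tau$. Such an index exists by richness.

For $u\in\mathcal U$, continue this trajectory with $u$ and then with $u^*$. Richness gives an index $j$ that matches the whole trajectory. Then (6) holds for $\xi=f(x,u)$. Moreover, $\|u^o_{j-1}-u\|\le\tau$ and $D^-_{jk}\le2\tau+2\nu$. Hence
$$
\begin{aligned}
|\hat\theta(f(x,u))-v_k(u)|
&\le|\hat\theta(f(x,u))-\hat z_j^o|+|v_j(u^o_{j-1})-v_j(u)|+\|v_j-v_k\|\\
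&\le C(\tau+\nu).
\end{aligned}\tag{7}
$$
Set $\chi=\hat\theta-\theta$. Since $k$ does not depend on $u$, (7) proves (iii). Taking $x=x^o_{k-1}$, $w^-=w_k^-$ and $u=u^o_{k-1}$ proves (i). Statement (ii) follows from (i) and the last constraint of (5), after enlarging $C$. $\square$

Every point of $\mathcal X$ is a successor, so (iii) also gives $\|\chi\|\le C+\delta$.

## 4. Data-enabled moving horizon estimation from few assays

This section gives the online estimator, matching bounds for class (S), and the result for class (P).

### 4.1 Online estimator

At time $k\ge N$, we compare the current window with the columns of the offline Hankel matrix by solving
$$
\min_{\alpha\ge0,\ \sum_l\alpha_l=1}\ \sum_{l\in\mathcal I}\alpha_l\,\big\|\tilde w_{[k-N,k-1]}-\tilde w^o_{[l-N,l-1]}\big\|. \tag{8}
$$
This linear program selects the nearest columns. The estimate is $\hat z_k=\sum_l\alpha_l\hat z_l^o$.

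Let $e_k$ be the largest online output error in the window. The online trajectory can be prolonged backward by one step and forward by $u^*$. For a $\tau$-rich record, the optimal value of (8) is therefore at most $\tau+\bar e+e_k$. Assumption 2(i) gives $\sum_l\alpha_l\|x_k-x_l^o\|\le C(\tau+\nu+e_k)$. By Proposition 1(i) and Lipschitz continuity,
$$
|\hat z_k-z_k|\le|\chi(x_k)|+C(\tau+\nu+e_k). \tag{9}
$$
It remains to bound $\chi$ on $\mathcal K$.

### 4.2 Error analysis for smooth responses

We first record the classical commutator construction in a form suited to moves.

**Lemma 1.** Let $Y$ be a bracket of length $\lambda$ defined at $\xi_0$. For small $t>0$, there is a smooth map $\Gamma(\sigma,\xi)$, defined for $|\sigma|\le1$ and $\xi$ in a fixed neighborhood of $\xi_0$, such that
$$
\Gamma(0,\xi)=\xi,\qquad \partial_\sigma\Gamma=t^\lambda\big(Y(\xi)+O(t)\big),\qquad \partial_\xi\Gamma=I+O(t)
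$$
uniformly. Each $\Gamma(\sigma,\cdot)$ is a composition of at most $4^\lambda$ moves of length at most $t$.

**Proof.** Associate with $X_{u,i}$ the map $f_{u+b\mathbf e_i}\circ f_u^{-1}$. This map and its inverse are moves of length $|b|$. Associate with a bracket the group commutator of the maps of its two entries, using separate parameters.

By induction, the map associated with $Y$ has the form $\xi+b_1\cdots b_\lambda R(b,\xi)$, with $R$ smooth and $R(0,\cdot)=\pm Y$. Indeed, the commutator of $\mathrm{id}+\alpha R_1$ and $\mathrm{id}+\beta R_2$ is the identity when $\alpha=0$ or $\beta=0$. It thus equals $\mathrm{id}+\alpha\beta R$, and Taylor expansion gives $R=\pm[R_1,R_2]$ at $\alpha=\beta=0$. Now take $b=(\pm t\sigma,t,\dots,t)$. $\square$

An *adapted frame* at $\xi_0$ is obtained as follows. Choose brackets that successively form bases of $\mathcal L^1(\xi_0)\subset\dots\subset\mathcal L^{s-1}(\xi_0)$, and give each its length as weight. Complete them to a basis of $\mathbb R^n$ with constant unit fields of weight $s$. Denote the fields by $Y_a$ and their weights by $\lambda_a$. For $j<s$, exactly $\kappa_j(\xi_0)$ weights exceed $j$. Therefore
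$$
\sum_{a=1}^n\lambda_a=s\,d_s(\xi_0). \tag{10}
$$

**Theorem 1.** Let Assumptions 1–3 hold with class (S). Let $\mathcal K\subset\Omega$ be compact and $d=\max_{\mathcal K}d_s$. For each $\epsilon\in(0,1]$, there are at most $C\epsilon^{-d}$ subsets of $\Omega$, called cells, that are independent of $\theta$ and have volume at least $\epsilon^d/C$, with the following property. If the record is $\tau$-rich and each cell contains an assayed state, then
$$
|\hat z_k-z_k|\le C(\epsilon+\tau+\nu+e_k) \tag{11}
$$
for all $k\ge N$ with $x_k\in\mathcal K$.

**Proof.** By (9) and $\|\chi\|\le C+\delta$, we may assume that $\epsilon$ is small. Put $t=\epsilon^{1/s}$. A *step* between points of $\Omega$ is either a move of length at most $t$ or a displacement of norm at most $\epsilon$. Steps are reversible.

**(I) Construction of the cells.** Take an adapted frame at $\xi_0\in\mathcal K$. If $\lambda_a<s$, let $\Gamma_a$ be the map of Lemma 1 for $Y_a$. If $\lambda_a=s$, let $\Gamma_a(\sigma,\xi)=\xi+\epsilon\sigma Y_a$. For $\sigma\in[-1,1]^n$, set
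$$
\Phi_\xi(\sigma)=\Gamma_n(\sigma_n,\cdot)\circ\dots\circ\Gamma_1(\sigma_1,\cdot)(\xi). \tag{12}
$$
Its Jacobian is
$$\big([Y_1(\xi_0)\ \cdots\ Y_n(\xi_0)]+O(t+\|\xi-\xi_0\|)\big)\operatorname{diag}(t^{\lambda_a}).$$
For $\xi$ near $\xi_0$ and small $t$, the first factor is uniformly close to one invertible matrix. Hence $\Phi_\xi$ is injective on the cube. By (10), its image $P(\xi)$ has volume at least $\epsilon^d/C$.

By compactness, there are $r_0>0$ and an integer $J$, independent of $\epsilon$, such that every $\xi$ within distance $r_0$ of $\mathcal K$ has such a set $P(\xi)$, all of whose points are at most $J$ steps from $\xi$.

Take as cells a maximal pairwise disjoint family of these sets. Comparing volumes shows that there are at most $C\epsilon^{-d}$ cells. Every $P(\xi)$ meets a cell. Thus every $\xi$ within distance $r_0$ of $\mathcal K$ is at most $3J$ steps from an assayed state.

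**(II) Variation of $\chi$ in one step.** A displacement changes $\chi$ by at most $C\epsilon$. For a move, we use the Landau–Kolmogorov inequality on an interval of length $\ell$,
$$
\|\omega'\|\le C_s\big(\ell^{-1}\|\omega\|+\ell^{s-1}\|\omega^{(s)}\|\big),\qquad C_s\ge1 .
$$
Extend the input interval of the move within $\mathcal U$ to length $\ell=6JC_st$. Let $m'$ be the supremum of $|\chi|$ on the extended arc. Applying the inequality to the function $\omega$ of Proposition 1(iii), we find that the move changes $\chi$ by at most
$$
2\delta+tC_s\Big(\frac{m'+\delta}{\ell}+2L\ell^{s-1}\Big)\le\frac{m'}{6J}+C(\delta+\epsilon). \tag{13}
$$

**(III) Bound on $\chi$.** Let $m(r)$ be the supremum of $|\chi|$ over the points of $\mathcal X$ within distance $r$ of $\mathcal K$. A chain of $3J$ steps and its extended arcs stay within distance $C_1t$ of the starting point, for a constant $C_1$. Summing along a chain that ends at an assayed state gives
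$$
m(r)\le\tfrac12\,m(r+C_1t)+C(\delta+\epsilon),\qquad 0\le r\le r_0 .
$$
Iterating, we obtain
$$
m(0)\le2^{-\lfloor r_0/(C_1t)\rfloor}(C+\delta)+2C(\delta+\epsilon).
$$
The exponential factor is at most $Ct^s=C\epsilon$. Thus $m(0)\le C(\delta+\epsilon)$, and (9) gives (11). $\square$

**Remark 1.** The cells need not be known. Suppose that each assayed state, conditionally on the earlier ones, has a density uniformly bounded below on a neighborhood of $\mathcal K$. For small $\epsilon$, a union bound shows that $O(\epsilon^{-d}\log(1/(\epsilon\eta)))$ assays meet all cells with probability at least $1-\eta$.

### 4.3 Optimality of the number of assays

The lower bound below holds even for a procedure that knows $f$ and $h$, has exact measurements, and chooses its assays adaptively.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that $\kappa_1,\dots,\kappa_{s-1}$ are constant near an interior point $\xi_0$ of $\mathcal K$, and put $d=d_s(\xi_0)$. Let $\theta$ satisfy Assumption 3 for class (S), with $L/2$ in place of $L$.

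For every deterministic procedure using at most $B\ge1$ assays, there is a smooth $\chi$ such that $\theta+\chi$ satisfies Assumption 3 with constant $L$, and the worst-case online error on $\mathcal K$ is at least $B^{-1/d}/C$ for one of the targets $\theta$ and $\theta+\chi$.

If $\theta=x_1$, then $\theta+\chi$ is the first state coordinate of another smooth realization of the same input-output behavior.

**Proof.** Let $\epsilon\in(0,1]$, put $t=\epsilon^{1/s}$, and take an adapted frame at $\xi_0$.

**(I) Scaled coordinates.** We use the scaling argument of Nagel et al. (1985) and Street (2011). Since the ranks are constant, near $\xi_0$ we have
$$
[Y_a,Y_b]=\sum_{c:\ \lambda_c\le\lambda_a+\lambda_b}\gamma_{ab}^cY_c
$$
with smooth coefficients. Indeed, if $\lambda_a+\lambda_b<s$, the left side is a bracket of that length. Otherwise the sum includes the whole frame.

The fields $\hat Y_a=t^{\lambda_a}Y_a$ therefore have structure coefficients $\hat\gamma_{ab}^c=t^{\lambda_a+\lambda_b-\lambda_c}\gamma_{ab}^c$, whose derivatives of every order are bounded uniformly in $t$. Define
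$$
\Psi_\xi(\sigma)=\exp\Big(\sum_a\sigma_a\hat Y_a\Big)(\xi)
$$
for $\xi$ near $\xi_0$ and $\sigma$ in a small cube $\Sigma$ centered at zero, both domains being independent of $t$. This is a fixed exponential chart composed with a diagonal scaling. It is thus a diffeomorphism onto its image, with uniformly bounded derivatives. By (10), the image has volume at most $C\epsilon^d$.

Write $\partial_{\sigma_b}[\Psi_\xi(r\sigma)]=\sum_cE_{cb}(r,\sigma)\hat Y_c(\Psi_\xi(r\sigma))$. Equality of the mixed derivatives in $r$ and $\sigma_b$ gives
$$
\partial_rE_{cb}=I_{cb}+\sum_{a,j}\sigma_a\,\hat\gamma_{ja}^c\big(\Psi_\xi(r\sigma)\big)E_{jb},\qquad E(0,\sigma)=0 .
$$
Hence $E(1,\cdot)$ has uniformly bounded derivatives of every order, and $E(1,0)=I$. After shrinking $\Sigma$ independently of $t$, its inverse has the same property. The columns of this inverse are the fields $\hat Y_a$ in the coordinates $\sigma$.

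**(II) An admissible perturbation.** Take a smooth function $\beta$, compactly supported in the interior of $\Sigma$, with $\beta(0)=1$. Put $\chi=\mu\epsilon\,\beta\circ\Psi_\xi^{-1}$, extended by zero. Step (I) gives
$$
|Y_{a_1}\cdots Y_{a_j}\chi|\le C\mu\,t^{\,s-\lambda_{a_1}-\dots-\lambda_{a_j}},\qquad 0\le j\le s. \tag{14}
$$
All weights are at most $s$, so $\chi$ is $C\mu$-Lipschitz on $\mathbb R^n$.

Whenever $f(x,u)$ is near $\xi_0$, the vector $\partial_{u_i}f(x,u)$ is a combination of the fields of weight one. This holds for interior $(x,u)$ by (2), and on $\mathcal X\times\mathcal U$ by continuity. The coefficients are smooth and independent of $t$.

By the chain rule, each $u$-derivative of $\chi(f(x,u))$ of order at most $s$ is therefore a bounded combination of expressions (14) with all weights equal to one. These derivatives are bounded by $C\mu$. Fix $\mu>0$ so small that $\theta+\chi$ satisfies Assumption 3 and $\chi$ is $\tfrac12$-Lipschitz.

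**(III) Placement of the perturbation.** Run the procedure with target $\theta$, and let $\xi_1,\dots,\xi_B$ be the assayed states. If $\chi(\xi_j)\ne0$, reversing the flow shows that $\xi\in\Psi_{\xi_j}(\Sigma)$. Such centers $\xi$ occupy a volume of at most $CB\epsilon^d$.

For $\epsilon=B^{-1/d}/C$ with $C$ large, some center $\xi\in\mathcal K$ near $\xi_0$ avoids all these sets. The procedure then receives the same data for $\theta$ and $\theta+\chi$ and returns the same estimates. The two targets differ by $\mu\epsilon$ at $\xi$, and for every $k$ some trajectory has $x_k=\xi$. One of the two errors is thus at least $\mu\epsilon/2$.

Finally, $x\mapsto x+\chi(x)\mathbf e_1$ is a diffeomorphism of $\mathbb R^n$. Using it as a change of coordinates proves the last statement. $\square$

If $\mathcal K$ has nonempty interior and $\kappa_1,\dots,\kappa_{s-1}$ are constant on it, Theorems 1 and 2 match. With $\tau$, $\nu$ and the online noise of order $\epsilon$, the optimal number of suitably placed assays is $\Theta(\epsilon^{-d_s})$.

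### 4.4 Finitely parameterized responses

Under class (P), the number of assays no longer has to grow in the directions spanned by the brackets. We first prove a uniform Bernstein-type inequality of the kind studied by Roytwarf and Yomdin (1997).

**Lemma 2.** Let $\mathcal V$ be of type (P) and $0<\ell\le2$. There is $C_\ell$ such that the restriction $\omega$ of any element of $\mathcal V-\mathcal V$ to any line in $\mathcal U$ parallel to a coordinate axis satisfies
$$
\max_{[-1,1]}\big(|\omega|+|\omega'|\big)\le C_\ell\max_{\Lambda}|\omega|
$$
for every closed interval $\Lambda\subset[-1,1]$ of length $\ell$.

**Proof.** For each axis, these restrictions form a family $G(q,\cdot)$, with $G$ analytic near $\mathcal Q\times[-1,1]$ and $\mathcal Q$ a compact box. It suffices to treat one fixed interval $\Lambda$, since every interval of length $\ell$ contains one of finitely many fixed intervals.

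We use two facts (Hironaka, 1973; Bierstone and Milman, 1988). The maximum of a continuous subanalytic function over a compact interval is subanalytic in the remaining variables. Also, every point in the closure of a subanalytic set is the initial point of an analytic curve that lies in the set for positive parameter values.

Let $m(q)$ and $m_\Lambda(q)$ denote the two maxima. If no constant exists, the subanalytic set
$$\{(q,\eta)\in\mathcal Q\times(0,1):m_\Lambda(q)<\eta\,m(q)\}$$
has a limit point with $\eta=0$. Choose an analytic curve $(q(r),\eta(r))$ that starts there and lies in the set for $r>0$.

The function $G(q(r),b)$ is not identically zero. It thus equals $r^jG_1(r,b)$, with $G_1$ analytic near $\{0\}\times[-1,1]$ and $G_1(0,\cdot)\not\equiv0$. Dividing the defining inequality by $r^j$ and letting $r\to0$ shows that $G_1(0,\cdot)$ vanishes on $\Lambda$. This contradicts analyticity. $\square$

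The next lemma does not use invariance of $\mathcal X$. For use in Section 5, we state it for any bounded open set $O$ and any map $f$ that is smooth near $\overline O\times\mathcal U$, with each $f_u$ a diffeomorphism onto its image. The definitions of Section 2.3 then apply with $O$ in place of $\operatorname{int}\mathcal X$.

**Lemma 3.** Let $\mathcal V$ be of type (P), and let $\kappa$ be constant near the compact set $\mathcal K\subset\Omega$. For each $\epsilon\in(0,1]$, there are at most $C\epsilon^{-\kappa}$ cells in $\Omega$, each of volume at least $\epsilon^\kappa/C$, with the following property.

Let $\delta\ge0$ and let $\chi:\Omega\to\mathbb R$ be bounded. Suppose that $|\chi|\le\delta$ at some point of every cell. Suppose also that, for each $x\in O$, the function $\chi(f(x,\cdot))$ is within $\delta$ of an element of $\mathcal V-\mathcal V$ on $\operatorname{int}\mathcal U$. Then
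$$
\sup_{\mathcal K}|\chi|\le C\big(\delta+\epsilon\operatorname{Lip}\chi\big). \tag{15}
$$
If $\kappa=0$, the cells are independent of $\epsilon$ and the term $\epsilon\operatorname{Lip}\chi$ is absent.

**Proof.** By compactness, it suffices to work near one point $\xi_0\in\mathcal K$. The brackets span an involutive distribution of constant rank $n-\kappa$. By the Frobenius theorem, there is a bi-Lipschitz smooth chart $V$ centered at $\xi_0$, with coordinates
$$(\zeta,\eta)\in Q_3\times(-1,1)^\kappa,\qquad Q_r=(-r,r)^{n-\kappa},$$
such that $\eta$ is constant on every arc contained in $V$. Choose $V$ so small that Lemma 1 applies on $\overline V$ to $n-\kappa$ fixed brackets spanning the distribution there.

Let $Q'$ be a small cube around $\eta=0$, and write $m_r(\eta)=\sup_{\zeta\in Q_r}|\chi(\zeta,\eta)|$.

**(I) Connecting nearby points.** Compose the maps of Lemma 1 for these brackets as in (12). For small $t$, the composition preserves $\eta$. Its $\zeta$-component has an invertible derivative in $\sigma$ at $\sigma=0$.

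The inverse function theorem and compactness give $r(t)>0$ with the following property. Any two points of $\overline Q_2\times Q'$ with the same $\eta$ and with $\zeta$-distance at most $r(t)$ are joined within $V$ by at most $J$ moves of length at most $t$. The integer $J$ does not depend on $t$.

**(II) Extending a bound.** We claim that, after shrinking $Q'$,
$$
m_2(\eta)\le C\big(m_1(\eta)+\delta\big),\qquad \eta\in Q'. \tag{16}
$$
Call a point of $V$ *controlled* if $|\chi(\zeta,\eta)|\le C(m_1(\eta)+\delta)$ on a neighborhood of it, where the neighborhood and the constant are independent of $\chi$ and $\delta$. The point $\xi_0$ is controlled.

Consider a move from a controlled point $f(x,u)$ to $f(x,u')$ whose arc lies in $V$. For all $x'$ near $x$, the corresponding arc lies in $V$ and has constant $\eta$. It also spends a fixed input interval in the neighborhood where the bound holds. Lemma 2 extends the bound to its endpoint $f(x',u')$, with a larger constant. These endpoints fill a neighborhood of $f(x,u')$, which is therefore controlled.

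By (I), every point of $\overline Q_2\times\{0\}$ is reached from $\xi_0$ by finitely many such moves. All these points are controlled, and compactness proves (16).

**(III) Bound on $\chi$.** Fix $\ell\in(0,1)$ such that every arc of input length at most $\ell$ that meets $Q_{3/2}\times Q'$ stays in $Q_2\times Q'$. Consider a move of length at most $t\le\ell$ that starts in $Q_{3/2}\times\{\eta\}$, and extend its input interval to length $\ell$. By Lemma 2 and (16), the move changes $\chi$ by at most
$$2\delta+C_2t\big(m_1(\eta)+\delta\big),$$
where $C_2$ is independent of $t$. Fix $t$ so small that $JC_2t\le1/2$ and that chains of $J$ moves starting in $Q_1\times Q'$ stay in $Q_{3/2}\times Q'$.

Partition $Q_1$ into finitely many cubes of side at most $r(t)$, and $Q'$ into cubes of side comparable to $\epsilon$. Their products are the cells.

Let $(\zeta,\eta)$ lie in a cell, and let $(\zeta',\eta')$ be a point of that cell where $|\chi|\le\delta$. Then $|\chi(\zeta',\eta)|\le\delta+C\epsilon\operatorname{Lip}\chi$. Joining $(\zeta',\eta)$ to $(\zeta,\eta)$ by (I) and taking the supremum over $\zeta$ gives
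$$
m_1(\eta)\le\tfrac12\,m_1(\eta)+C\big(\delta+\epsilon\operatorname{Lip}\chi\big).
$$
Since $m_1(\eta)$ is finite, (15) follows. If $\kappa=0$, there is no variable $\eta$, so neither $\epsilon$ nor Lipschitz continuity is used. $\square$

**Theorem 3.** Let Assumptions 1–3 hold with class (P), and let $\kappa$ be constant near the compact set $\mathcal K\subset\Omega$.

(i) The conclusion of Theorem 1 holds with $d=\kappa$.

(ii) If $\kappa=0$, there is a fixed finite family of cells of positive volume such that, for every $\tau$-rich record with an assayed state in each cell,
$$|\hat z_k-z_k|\le C(\tau+\nu+e_k)$$
for all $k\ge N$ with $x_k\in\mathcal K$.

(iii) Let $\kappa\ge1$. Suppose that a smooth map $\pi:\mathbb R^n\to\mathbb R^\kappa$ has rank $\kappa$ at an interior point of $\mathcal K$, and that $\pi(f(x,u))$ is independent of $u$ for every $x\in\mathcal X$. Suppose also that, for some $\mu_0>0$, the responses of some $L/2$-Lipschitz target remain in $\mathcal V$ after adding any constant of modulus at most $\mu_0$. Then every deterministic procedure with at most $B\ge1$ assays has worst-case error at least $B^{-1/\kappa}/C$ on $\mathcal K$ over the targets satisfying Assumption 3.

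**Proof.** Statements (i) and (ii) follow from Proposition 1, Lemma 3 and (9).

For (iii), run the procedure with the given target $\theta$. The set $\pi(\mathcal K)$ contains a ball. Hence some $b\in\pi(\mathcal K)$ is at distance at least $\epsilon=B^{-1/\kappa}/C$ from the images of all assayed states. Put $\chi=\mu\epsilon\,\beta((\pi-b)/\epsilon)$, where $\beta$ is smooth, supported in the open unit cube, and $\beta(0)=1$.

The responses of $\chi$ are constant. For a small fixed $\mu$, the target $\theta+\chi$ thus satisfies Assumption 3. It gives the same assays as $\theta$ and differs from it by $\mu\epsilon$ at a point of $\mathcal K$. We conclude as in Theorem 2. $\square$

In Example 1, take $\mathcal V$ to be the cubic polynomials with coefficients in a large box. Finitely many assays then suffice for system (4). Its linearization needs of order $\epsilon^{-2}$ assays under the same prior, by (iii) with $\pi=(x_2,x_3)$.

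**Remark 2.** Suppose that a value of $c$ is known for which the true responses satisfy (5). The minimum and maximum of $\hat z_k^o$ under these constraints then enclose the true $z_k^o$, without any richness or rank condition. The width of this interval shows, from the data, whether the available assays are sufficient.

## 5. Application to a bioreactor cascade

### 5.1 Process description

Mass balances for stirred tanks of constant volume have the form
$$
\dot x=g_0(x)+\sum_{i=1}^{n_u}u_i\,g_i(x),\qquad g_i(x)=N_ix+b_i,\qquad y=h(x). \tag{17}
$$
The inputs are flow rates, feed loads and oxygen transfer coefficients, scaled to $\mathcal U$. The drift $g_0$ contains the kinetics and the nominal flows.

Consider $n_t$ tanks in series, possibly with recycles and a membrane in the last tank. The benchmark of Maere et al. (2011), used by Li and Yin (2026), has this layout with $n_t=5$. Assume that the feed flow and the feed loads of all modeled species can be varied independently.

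The loads give constant fields $b$ that span the coordinates of the first tank. The feed flow gives a linear field $Sx$, where $S$ is block lower bidiagonal and its subdiagonal blocks are positive multiples of the identity. Repeated brackets give $\pm S^jb$ for $j=0,\dots,n_t-1$, and these vectors span $\mathbb R^n$. The input fields therefore have full Lie rank everywhere, whatever the kinetics.

### 5.2 Discrete-time model

Let $g_0$ be smooth, and consider the Euler model of (17) with step $\Delta$ on a fixed ball containing $\mathcal X$. For small $\Delta$, each $f_u$ is a diffeomorphism onto its image. The fields $X_{u,i}/\Delta=g_i\circ f_u^{-1}$ converge to $g_i$ with all derivatives as $\Delta\to0$. Hence $\kappa=0$ for all sufficiently small $\Delta$.

The response of each concentration is affine in $u$. Whenever this model satisfies Assumptions 1 and 2, Theorem 3(ii) therefore applies, and both (5) and (8) are linear programs.

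### 5.3 Continuous-time model

Finiteness of the number of assays does not depend on the Euler approximation. A *balance model* is a system (17) with globally Lipschitz $g_0$, continuous $h$, and a compact set $\mathcal X$ that is forward invariant under piecewise constant inputs. The entries of all $N_i$ and $b_i$ and the points of $\mathcal X$ are bounded by a fixed $L$.

A second balance model, of the same dimension and with operating set $\mathcal X'$, *reproduces* the first if, for each $x\in\mathcal X$, exactly one state $\Pi(x)\in\mathcal X'$ gives the same output as $x$ under every piecewise constant input. Its kinetics, sensors and flow coefficients may all be different.

**Theorem 4.** Suppose that the input fields $g_1,\dots,g_{n_u}$ of a balance model and their brackets span $\mathbb R^n$ at every point of a compact set $\mathcal K\subset\operatorname{int}\mathcal X$. There are finitely many cells of positive volume in $\mathcal X$ and a constant $C$ with the following property. For every reproducing balance model and every choice of one point $\xi_j$ from each cell,
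$$
\max_{x\in\mathcal K}\|\Pi(x)-x\|\le C\max_j\|\Pi(\xi_j)-\xi_j\|. \tag{18}
$$

**Proof.** The graph of $\Pi$ is closed and $\mathcal X'$ is compact, so $\Pi$ is continuous. Let $\varphi_u^t$ and $\psi_u^t$ be the flows of the two models under a constant input $u$. Uniqueness of the matching state gives $\Pi\circ\varphi_u^t=\psi_u^t\circ\Pi$ on $\mathcal X$ for $t\ge0$.

Choose an open neighborhood $O$ of $\mathcal K$ on which the rank condition holds, with $\overline O\subset\operatorname{int}\mathcal X$. Choose $a\in(0,1]$ so small that
$$f(x,u)=\exp\Big(a\sum_iu_ig_i\Big)(x)$$
maps $\overline O\times\mathcal U$ into $\operatorname{int}\mathcal X$. Since the fields are Lipschitz,
$$
\varphi_{au}^{t}\circ\varphi_0^{-t}(x)=x+ta\sum_iu_ig_i(x)+O(t^2)
$$
uniformly on bounded sets. Convergence of Euler's method gives $(\varphi_{au}^{1/k}\circ\varphi_0^{-1/k})^k(x)\to f(x,u)$. The analogous formula holds for the second model.

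For $x\in O$ and large $k$, all intermediate points lie in $\mathcal X$, so $\Pi$ intertwines every factor. Passing to the limit yields
$$
\Pi(f(x,u))=\exp\Big(a\sum_iu_ig_i'\Big)(\Pi(x)),
$$
where $g_i'$ are the input fields of the second model.

Each component of $\Pi(f(x,\cdot))$, and the same component of $f(x,\cdot)$, thus belongs to one fixed class of type (P). Its parameters are the coefficients of the input fields and the initial point. Moreover, $X_{0,i}=ag_i$ on $O$, so $\kappa=0$ there. Applying Lemma 3 to each component of $\Pi-\mathrm{id}$, with $\delta=\max_j\|\Pi(\xi_j)-\xi_j\|$, proves (18). $\square$

For the cascade of Section 5.1, any balance model that reproduces the input-output behavior and matches finitely many suitably placed full-state assays therefore has the correct concentrations throughout $\mathcal K$.

## 6. Conclusion

We determined the number of offline state measurements needed by data-enabled MHE for smooth, invertible, exponentially detectable systems that are observable under one known input sequence. On compact interior regions with constant bracket ranks, and for Lipschitz targets whose responses have $s$ bounded derivatives, the optimal order is $\epsilon^{-d_s}$. With finitely parameterized analytic responses and full Lie rank, a fixed finite number suffices.

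The savings concern assays only. The input-output record must still be rich, and the length this requires can grow exponentially with the horizon. The constants and the finite number of cells are not explicit. Problem (5) can be nonconvex for nonlinear parameterizations, and Theorem 4 assumes exact input-output equivalence rather than a finite record. We have not verified Assumptions 1 and 2 for the wastewater benchmark, and we report no simulations. Explicit assay counts for particular plants and guarantees from shorter records are natural next questions.
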